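# POOLED ENVELOPE COMPONENTS AND OPTIMAL INVARIANT PREDICTION UNDER NORMAL IMMATERIAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope methods, partial least squares and many nonlinear learners are invariant under rotations of the predictors. We ask whether one procedure can match the best invariant rule for the unknown population when the form of the regression is also unknown. The answer is yes under three conditions: the immaterial variation is normal; the material predictors and the response have a fixed joint law of finite relative entropy; and $(n+p)\log^2(n\kappa)\log^2n=o(n^2)$, where $\kappa$ is the condition number of the underlying covariance matrix. For every bounded loss and every $\alpha\in(0,1)$, an envelope component pooling (ECP) algorithm with $n+o(n)$ observations then has risk at most $o(1)$ above that of any invariant rule with $(1-\alpha)n$ observations. No linear model, sparsity or eigenvalue gap is needed. The result follows from a finite-sample inequality valid for every distribution. The general algorithm is not computationally efficient. For logistic regression with normal predictors and fixed signal strength, a polynomial-time variation has the same asymptotic guarantee.

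**Key words and phrases:** Envelope models, invariance, oracle inequality, principal components, sufficient dimension reduction.

## 1. Introduction

Envelopes (Cook, Li and Chiaromonte (2010)) gain efficiency by separating material from immaterial variation. In predictor reduction (Cook, Helland and Su (2013)), they use the covariance matrix of $\mathbf X$ to help locate the directions that matter for $Y$. Cook and Zhang (2018) turned this idea into envelope component screening (ECS), which scores the sample eigenvectors one at a time. They proposed ECS as a model-free first step for problems with $n\le p$. Related component-wise methods were developed by Zhang, Deng and Mai (2023) and Jacobson and Kwon (2025).

This proposal raises a basic question. When $p$ is comparable to $n$ or larger, individual sample eigenvectors need not estimate their population counterparts. What information do the components then carry about the regression, and can one procedure extract all of it without a model for the response?

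To make the question precise, we use the smallest risk attained at the true distribution by any rotation-invariant prediction rule. This rule may be nonlinear and computationally unrestricted. It may use the true link, all the population eigenvalues, and the coordinates of the material directions in the population eigenbasis. It lacks only the orientation of that basis.

We show that this benchmark is asymptotically attainable under the three conditions in the abstract, at an arbitrarily small proportional cost in sample size. The reason is a sufficiency property of the quantities behind the ECS scores. Once they are pooled over short runs of neighboring components, they retain all but $o(n)$ nats of the relevant information. The pooled quantities can themselves be described in $o(n)$ nats, so not knowing them costs nothing to first order.

The closest earlier results concern linear models. Dicker (2016) proved that ridge regression is asymptotically minimax over spheres for isotropic normal predictors. Lecoiu, Mukherjee and Sur (2026) found the optimal spectral shrinkage estimator under spiked covariances. Lu, Goodhill and Hu (2026) attained the best spectral shrinkage risk by Krylov approximation. The last two benchmarks are classes of spectral estimators, whereas ours contains every invariant rule. For nonlinear links, Barbier et al. (2019) determined Bayes-optimal errors when the design has independent entries and the prior and link are known. Here the covariance and link are unknown, and the material directions are deterministic.

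Several ideas are borrowed. Ng (2004) studied rotation-invariant learners, and Orlitsky and Suresh (2015) competed with an invariant oracle for the permutation group. Blocking is classical in adaptive estimation (Goldenshluger and Tsybakov (2001)). The passage from mixture codes to prediction follows Yang and Barron (1999). Transforming the spectrum of a Gram matrix is familiar from semi-supervised learning (Chapelle, Weston and Schölkopf (2002)). Our main technical contribution is the pooling bound, Proposition 1.

Section 2 describes the model and the benchmark, Section 3 gives the algorithms and their guarantees, and Section 4 discusses their scope. The proofs are in the Supplementary Materials below.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathrm{KL}$ for relative entropy. Integrals over compact groups use Haar probability measure. The letter $C$ denotes absolute constants, and $n\ge3$. The observations $(\mathbf X_i,Y_i)$ are independent with law $P$ on $\mathbb R^p\times\mathcal Y$, where $\mathcal Y$ is a closed subset of a Euclidean space. We fix a probability measure $\nu$ on $\mathcal Y$, for instance the uniform measure when $\mathcal Y$ is finite, and put $\lambda_d=N(0,\mathbf I_d)\otimes\nu$.

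## 2. Immaterial Variation and Invariant Prediction

### 2.1. Normal immaterial variation

**Definition 1.** *Let $\boldsymbol\Sigma>0$, and let $\boldsymbol\beta\in\mathbb R^{p\times d}$ satisfy $\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d$. The law $P$ has normal immaterial variation with parameters $(\boldsymbol\Sigma,\boldsymbol\beta,\mu)$ if $(\boldsymbol\beta^T\mathbf X,Y)$ has law $\mu$ and is independent of*
$$\mathbf X-\boldsymbol\Sigma\boldsymbol\beta\boldsymbol\beta^T\mathbf X\sim N(0,\boldsymbol\Sigma-\boldsymbol\Sigma\boldsymbol\beta\boldsymbol\beta^T\boldsymbol\Sigma).$$

The definition covers three standard settings.

1. Predictor envelope models in which the immaterial predictors are centered normal and independent of the material predictors and the response. The material predictors need not be normal.
2. All regressions with $\mathbf X\sim N(0,\boldsymbol\Sigma)$ and a $d$-dimensional central subspace. This subspace need not reduce $\boldsymbol\Sigma$, so its envelope may have dimension $p$.
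3. Normal inverse regressions of the form $\mathbf X\mid Y=y\sim N(\boldsymbol\Sigma\boldsymbol\beta\mathbf a_y,\ \boldsymbol\Sigma+\boldsymbol\Sigma\boldsymbol\beta\mathbf C_y\boldsymbol\beta^T\boldsymbol\Sigma)$. These include linear discriminant analysis and likelihood acquired directions (Cook and Forzani (2009)).

We approximate $\mu$ by smooth laws. A *link of size $b\ge1$* is a measurable function $\phi:\mathbb R^d\times\mathcal Y\to(-\infty,b]$ that is $b$-Lipschitz in its first argument and satisfies $\int e^\phi d\lambda_d=1$. It defines the law
$$P_{\boldsymbol\Sigma,\boldsymbol\beta,\phi}(d\mathbf x,dy)=e^{\phi(\boldsymbol\beta^T\mathbf x,y)}\,N(0,\boldsymbol\Sigma)(d\mathbf x)\,\nu(dy).$$
For an arbitrary $P$, and any $(\boldsymbol\Sigma,\boldsymbol\beta,\phi)$ as above, let $\kappa$ be the condition number of $\boldsymbol\Sigma$ and put
$$\varepsilon=\mathrm{KL}(P\,\|\,P_{\boldsymbol\Sigma,\boldsymbol\beta,\phi}),\qquad \tau=\frac{d^4(n+p)\log^2(n\kappa)\log^2n}{n^2}.\tag{2.1}$$
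Under Definition 1, $\varepsilon=\mathrm{KL}(\mu\,\|\,e^\phi\lambda_d)$, which does not depend on $p$, $\boldsymbol\Sigma$ or $\boldsymbol\beta$.

### 2.2. The invariant benchmark

Fix a loss with values in $[0,1]$ that is continuous in the action, where actions range over a compact metric space. A rule $\delta$ maps a training sample and a new predictor vector to a possibly random action. Its expected loss is $R(\delta,P)$.

**Definition 2.** *A rule is invariant if the law of its action is unchanged when one orthogonal matrix is applied to all predictor vectors, including the new one. Let $R_n^*(P)$ be the infimum of $R(\delta,P)$ over invariant rules that use $n$ observations.*

Likelihood-based envelope prediction, partial least squares, ridge regression and radial kernel methods are invariant. So are fully connected networks trained by gradient descent from spherically symmetric initial weights. The lasso is not.

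Any rule becomes invariant if its inputs are first rotated at random. Hence $R_n^*(P)$ is also the minimax risk, among all rules, over the rotations of $P$. An invariant rule depends on the predictor vectors only through their inner products.

Some restriction on $P$ is needed to attain this benchmark. Let $\mathbf X=c_I\mathbf e_I$, where $I$ is uniform on $\{1,\dots,p\}$, the $\mathbf e_j$ are coordinate vectors and the $c_j\in[1,2]$ are distinct. Let $Y=\sigma_I$ for fixed signs $\sigma_j$, so that $Y$ is linear in $\mathbf X$. An invariant rule that knows the signs reads $Y$ from $|\mathbf X|$ without error. Averaging over the signs shows that any single rule with at most $p/2$ observations has error probability at least $1/4$ for some choice of signs.

## 3. Two Component Pooling Algorithms

### 3.1. Pooling the components

Let $\mathbb X$ be the $n\times p$ matrix with rows $\mathbf X_i^T$. Put $\mathbf Y=(Y_1,\dots,Y_n)$, $\mathbf K=\mathbb X\mathbb X^T$ and $q=\min(n,p)$. Let $s_1>\dots>s_q>0$ be the singular values of $\mathbb X$. Ties and zeros have probability zero whenever $\varepsilon<\infty$, and the algorithms may act arbitrarily if they occur. Let $\mathbf L$ be an $n\times n$ orthogonal matrix of correspondingly ordered eigenvectors of $\mathbf K$.

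For an integer $z\ge1$, we partition $\{1,\dots,n\}$ into *blocks* as follows.

1. Group the indices $i\le q-2\lceil\sqrt n\rceil$ into *bands* according to the value of $\lfloor\log s_i\rfloor$. Let $M$ be the number of nonempty bands.
2. Cut the interval $[e^j,e^{j+1})$ of each band into $z$ equal cells. Cut the indices in each cell into consecutive blocks of size $\lceil n/(Mz)\rceil$, allowing the last block to be shorter.
3. Make each remaining index $i\le q$ its own block. If $q<n$, make $\{q+1,\dots,n\}$ one block.

The number of blocks satisfies
$$J\le 2Mz+2\lceil\sqrt n\rceil+1.\tag{3.1}$$
Let $m_k$ be the size of block $k$, and let $\mathbf P_k$ project onto its columns of $\mathbf L$. Let $\mathcal H$ be the group of orthogonal matrices that are block diagonal for this partition.

For $\mathbf W\in\mathbb R^{n\times d}$, define a probability density with respect to $\nu^n$ by
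$$f_{\phi,z,\mathbf W}(\mathbf y\mid\mathbf K)\ \propto\ \int_{\mathcal H}\exp\Big\{\sum_{i=1}^n\phi\big((\mathbf L\mathbf R\mathbf W)_i,\,y_i\big)\Big\}\,d\mathbf R,\tag{3.2}$$
where $(\cdot)_i$ denotes the $i$th row. This density depends on $\mathbf L$ only through the $\mathbf P_k$. It depends on the rows $\mathbf w_i^T$ of $\mathbf W$ only through the $J$ block sums of $\mathbf w_i\mathbf w_i^T$.

To see the connection with screening, let $\mathbf T$ be an $n\times d$ matrix of material predictors and put $\mathbf W=\mathbf L^T\mathbf T$. In the regression of $\mathbb X$ on $\mathbf T$, the ECS score of component $i$ in Cook and Zhang (2018, Section 3.2) is
$$\log\{1-\mathbf w_i^T(\mathbf W^T\mathbf W)^{-1}\mathbf w_i\}.$$
Thus (3.2) pools the quantities that ECS ranks. The next result bounds the information lost by pooling.

**Proposition 1.** *Let $P$ be any law, and let $\phi$ be a link of size $b$. Suppose that $\varepsilon\le1$ and $\tau\le1$ in (2.1). Put*
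$$\eta=\tau^{1/5},\qquad z=\Big\lceil\frac{\eta n}{d^2\log n\,\log(n\kappa)}\Big\rceil,\qquad \mathbf T=\sqrt{1-\eta^2}\,\mathbb X\boldsymbol\beta+\eta\mathbf G,$$
*where $\mathbf G$ is an independent standard normal matrix, and let $\mathbf W=\mathbf L^T\mathbf T$. There is a $\sigma$-field $\mathcal O$, with respect to which $\mathbf K$ and $f_{\phi,z,\mathbf W}(\cdot\mid\mathbf K)$ are measurable, such that*
$$E\,\mathrm{KL}\{P(\mathbf Y\in\cdot\mid\mathcal O)\,\|\,f_{\phi,z,\mathbf W}(\cdot\mid\mathbf K)\}\le2n\varepsilon+Cb^2\sqrt d\,n\eta.\tag{3.3}$$
*Moreover, $z\le n$ and $E(J)\,d^2\log n\le Cbn\eta$.*

The last bound controls the cost of describing the pooled matrices. We can therefore average over their possible values.

### 3.2. The ECP algorithm

We first fix a dictionary of links. For each $d$, take a countable set of compactly supported Lipschitz functions that is uniformly dense in the compactly supported continuous functions on $\mathbb R^d\times\mathcal Y$. Add a constant to each function to make it a link. Enumerate the links for all $d$ as $\phi_1,\phi_2,\dots$.

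---

**Algorithm 1** The envelope component pooling (ECP) algorithm.

1. Form $\mathbf K$ from $n-1$ training predictor vectors and the new vector, which is given index $n$.
2. Let $Q(\cdot\mid\mathbf K)$ be the mixture of the densities $f_{\phi_j,z,\mathbf W}$ under the following weights.
   - The index $j$ has probability $1/\{j(j+1)\}$, and determines $d$.
   - The integer $z$ is uniform on $\{1,\dots,n\}$.
   - The entries in the first $\min(d,m_k)$ rows of each block of $\mathbf W$ are independent on $n^{-1}\mathbb Z$, with mass proportional to $e^{-|w|/n}$. All other entries are zero.
3. For $t=0,\dots,n-1$, let $\delta_t$ choose an action that minimizes expected loss under $Q(Y_n\in\cdot\mid\mathbf K,Y_1,\dots,Y_t)$.
4. Let $\widehat\delta_n$ be the rule $\delta_t$ with the smallest average loss on $\lceil\sqrt n\rceil$ further observations.

---

The algorithm uses no knowledge of $d$, $\boldsymbol\Sigma$, $\boldsymbol\beta$ or $\mu$.

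**Theorem 1.** *Let $P$ be any law on $\mathbb R^p\times\mathcal Y$. Choose any dictionary link $\phi_j$, of dimension $d$ and size $b$, and any $\boldsymbol\Sigma>0$ and $\boldsymbol\beta$ with $\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d$. With $\varepsilon$ and $\tau$ as in (2.1), put*
$$r=\varepsilon+\frac{\log(j+1)}n+b^2\sqrt d\,\tau^{1/5}.$$

*(i) If $\varepsilon\le1$ and $\tau\le1$, then $E\,\mathrm{KL}\{P(\mathbf Y\in\cdot\mid\mathbf K)\,\|\,Q(\cdot\mid\mathbf K)\}\le Cnr$.*

*(ii) In all cases, for every $n_0<n$,*
$$R(\widehat\delta_n,P)\le R^*_{n_0}(P)+C\Big(\frac{nr}{n-n_0}\Big)^{1/2}.$$

The bound can be minimized over $(j,\boldsymbol\Sigma,\boldsymbol\beta)$. The term $\varepsilon$ accounts for approximation of the link, for non-normal immaterial variation, and for dependence of $Y$ on further directions. The example in Section 2.2 shows that it cannot be deleted. Under Definition 1, only the approximation of the link remains.

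**Corollary 1.** *Fix $d$ and a law $\mu$ with $\mathrm{KL}(\mu\|\lambda_d)<\infty$. Let $p_n$ and $\kappa_n\ge1$ satisfy*
$$(n+p_n)\log^2(n\kappa_n)\log^2n=o(n^2).\tag{3.4}$$
*Let $\mathcal F_n$ be the class of laws with normal immaterial variation, material law $\mu$, $p\le p_n$ and $\kappa\le\kappa_n$. Then, for every $\alpha\in(0,1)$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal F_n}\big\{R(\widehat\delta_n,P)-R^*_{\lfloor(1-\alpha)n\rfloor}(P)\big\}\le0.$$

For $\mathbf X\sim N(0,\boldsymbol\Sigma)$, finite $\mathcal Y$ and uniform $\nu$, the entropy condition is automatic. Every measurable conditional law of $Y$ given $\boldsymbol\beta^T\mathbf X$ is then covered. For any fixed $c>0$, condition (3.4) permits $p=n^{2-c}$ with a polynomial condition number. It also permits $p=O(n)$ with $\log\kappa=n^{1/2-c}$.

The minimax risk of a class closed under rotations is at least the supremum of $R^*$ over that class. Thus ECP is asymptotically minimax simultaneously over all such subclasses of $\mathcal F_n$, up to the factor $1-\alpha$ in sample size.

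### 3.3. A polynomial-time variation

The mixture in Algorithm 1 is too large for direct computation. In logistic regression, the pooled quantities can be estimated by moments instead. Let $\psi(t)=1/(1+e^{-t})$, and suppose that
$$\mathbf X\sim N(0,\boldsymbol\Sigma),\qquad P(Y=y\mid\mathbf X)=\psi(\gamma y\boldsymbol\beta^T\mathbf X),\quad y=\pm1,\tag{3.5}$$
where $\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta=1$ and $\gamma>0$ is unknown.

---

**Algorithm 2** The ECP algorithm for logistic regression.

Form $\mathbf K$ as in Algorithm 1. Put $n_1=\lfloor n/2\rfloor$ and $\mathbf y^0=(Y_1,\dots,Y_{n_1},0,\dots,0)^T\in\mathbb R^n$. Carry out Steps 1–3 for each $z\in\{1,\dots,n\}$ and $\gamma'\in\{1/n,2/n,\dots,n\}$.

1. Put $c=\frac12E\{N\tanh(\gamma'N/2)\}$, where $N\sim N(0,1)$. Let $\widehat g_k$ be the integer in $[0,2n]$ nearest to
$$\{|\mathbf P_k\mathbf y^0|^2-m_k(1/2-c^2)\}/c^2.$$
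2. Form the working model in which $\mathbf T'\sim N(0,\sum_k\widehat g_k\mathbf P_k/m_k)$ and the labels are conditionally independent with probabilities $\psi(\gamma'y_iT_i')$.
3. For $t=n_1,\dots,n-1$, estimate the working probability of $Y_n=1$ given $Y_1,\dots,Y_t$ from $n$ posterior draws. Choose the corresponding optimal action.

Select $(z,\gamma',t)$ by average loss on $\lceil\sqrt n\rceil$ further observations, and call the resulting rule $\widetilde\delta_n$.

---

**Theorem 2.** *Fix $\gamma>0$, assume (3.4), and use misclassification loss or squared error of the predicted probability. Algorithm 2 can be implemented with a number of arithmetic operations and eigendecompositions that is polynomial in $n$ and $p$. For every $\alpha\in(0,1)$,*
$$R(\widetilde\delta_n,P)\le R^*_{\lfloor(1-\alpha)n\rfloor}(P)+o(1),$$
*uniformly over models (3.5) with $p\le p_n$ and $\kappa\le\kappa_n$.*

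## 4. Discussion

Under the conditions of Corollary 1, knowing the population up to rotation gives no first-order advantage in sample size. Any predictive gain that an invariant method obtains from an envelope, from the population spectrum or from the link can also be obtained from pooled sample components.

The results concern prediction, and do not assert consistent estimation of the envelope. We have not derived a formula for $R_n^*$, and we do not claim that the exponent $1/5$ or condition (3.4) is sharp. Computational efficiency is proved only for model (3.5), and finite-sample performance has not been studied.

## Supplementary Materials

We repeatedly use the entropy inequality
$$E_Pg\le\mathrm{KL}(P\|P')+\log E_{P'}e^g.\tag{S.1}$$
We also use a standard fact about compact groups. If a law has density $f$ with respect to a group-invariant measure, then its conditional law on the orbit of $x$ is that of $Rx$, where $R$ has density proportional to $f(Rx)$.

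### S1. An inequality for orthogonal integrals

**Lemma 1.** *Let $\mathbf A$ and $\mathbf B$ be $k\times k$ matrices with $0\le\mathbf A\le h\mathbf I$ and $\|\mathbf B\|\le h$. For orthogonal $\mathbf R$ and $\mathbf t\in\mathbb R^k$, put*
$$a_i=(\mathbf R^T\mathbf A\mathbf R)_{ii},\qquad b_i=(\mathbf R^T\mathbf B\mathbf R)_{ii},\qquad \Psi_{\mathbf t}(\mathbf R)=\sum_i\big(t_i^2a_i/2-t_ib_i\big).$$
*Divide $e\ge s_1>\dots>s_k\ge1$ into consecutive blocks, each with at most $m$ members and range at most $\delta\le2$. Let $w=e^{-\Psi_{\mathbf s}}$, and let $\bar w(\mathbf R)$ be the average of $w(\mathbf R\mathbf S)$ over block diagonal orthogonal $\mathbf S$. Then*
$$\log\frac{\int w^2/\bar w\,d\mathbf R}{\int w\,d\mathbf R}\le Ch(m\delta+k\delta^2).$$

*Proof.* Let $\bar s_i$ and $v_i\le\delta^2$ be the mean and variance of the $s$-values in the block containing $i$. Averaging over $\mathbf S$ replaces $a_i$ and $b_i$ by their block means. Jensen's inequality therefore gives
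$$-\log\bar w\le\sum_i\{(\bar s_i^2+v_i)a_i/2-\bar s_ib_i\}.$$
Put $\mathbf s'=2\mathbf s-\bar{\mathbf s}$. Since
$$2s_i^2-\bar s_i^2-v_i=(s_i')^2-2(s_i-\bar s_i)^2-v_i\ge (s_i')^2-3\delta^2,$$
we have $w^2/\bar w\le\exp(-\Psi_{\mathbf s'}+3hk\delta^2/2)$. It remains to bound $\log\{I(\mathbf s')/I(\mathbf s)\}$, where $I(\mathbf t)=\int e^{-\Psi_{\mathbf t}}d\mathbf R$.

Let $\Phi(\mathbf t)=\log I(\mathbf t)+h|\mathbf t|^2/2$. This function is convex, because $h|\mathbf t|^2/2-\Psi_{\mathbf t}(\mathbf R)$ is convex for each $\mathbf R$. It is symmetric in its coordinates by invariance of Haar measure. Also, $|\partial_i\Phi(\mathbf t)|\le h(|t_i|+1)$.

The partial derivatives of a symmetric convex function are ordered in the same way as its arguments. Hence $\partial_i\Phi(\mathbf s')=\chi(s_i')$ for some continuous nondecreasing $\chi:\mathbb R\to[-6h,6h]$. Since $|\mathbf s'|^2-|\mathbf s|^2=3|\mathbf s-\bar{\mathbf s}|^2\ge0$,
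$$\log\frac{I(\mathbf s')}{I(\mathbf s)}\le\Phi(\mathbf s')-\Phi(\mathbf s)\le\sum_i\chi(s_i')(s_i-\bar s_i).$$

Let $\delta_l$ be the range of the $s$-values in block $l$, and let $\mathcal I_l$ be the interval spanned by its $s'$-values. The differences $s_i-\bar s_i$ sum to zero in each block, so block $l$ contributes at most $m\delta_l\int_{\mathcal I_l}d\chi$.

If $x\in\mathcal I_l$, then the $s$-values of block $l$ lie in $[x-2\delta,x+2\delta]$. Different blocks span disjoint intervals of $s$-values, so $\sum_l\delta_l1\{x\in\mathcal I_l\}\le4\delta$. The total contribution is thus at most $4m\delta\int d\chi\le48hm\delta$. ∎

### S2. Proof of Proposition 1

*Step 1: moments and the number of blocks.* Let $P_\circ=N(0,\boldsymbol\Sigma)\otimes\nu$. Since $\phi\le b$, we have $\mathrm{KL}(P\|P_\circ)\le\varepsilon+b\le2b$.

Under $P_\circ^n$, the matrix $\mathbf Z=\mathbb X\boldsymbol\Sigma^{-1/2}$ is standard normal. The bound $\Pr(\|\mathbf Z\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ gives $\log E_\circ e^{\|\mathbf Z\|^2/8}\le C(n+p)$. Also, $\log E_\circ e^{|\boldsymbol\beta^T\mathbf X|^2/4}\le d$. By (S.1),
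$$E\|\mathbf Z\|^2\le Cb(n+p),\qquad E|\boldsymbol\beta^T\mathbf X|^2\le C(b+d).\tag{S.2}$$

Put $k_0=\lceil\sqrt n\rceil$. If $q\le2k_0$, then $M=0$. Otherwise we use the following result of Szarek (1991): for a $q\times q$ standard normal matrix and $1\le k\le q/2$,
$$\Pr(s_{q-k}\le xk/\sqrt q)\le(Cx)^{k^2},\qquad x>0.$$
Apply this with $k=k_0$ to a square submatrix of $\mathbf Z$. Under $P_\circ^n$, the variable $\xi=\log^+[1/\{C\sqrt n\,s_{q-k_0}(\mathbf Z)\}]$ then satisfies $\Pr(\xi>t)\le e^{-nt}$. Hence $E_\circ e^{n\xi/2}\le2$, and (S.1) gives $E\xi\le Cb$.

Now
$$M\le2+\tfrac12\log\kappa+\log\{\|\mathbf Z\|/s_{q-k_0}(\mathbf Z)\},$$
and $\tau\le1$ implies $p\le n^2$. It follows that $EM\le Cb\log(n\kappa)$. The definition of $\tau$ gives
$$d^2\sqrt n\,\log(n\kappa)\log n\le n\sqrt\tau\le n\eta.\tag{S.3}$$
Together with (3.1), these bounds give $E(J)d^2\log n\le Cbn\eta$. The inequality $z\le n$ is immediate.

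*Step 2: a conditionally normal comparison law.* Put $\rho=\sqrt{1-\eta^2}$. Extend both $P$ and $P_\circ$ by the variable $T=\rho\boldsymbol\beta^T\mathbf X+\eta G$, where $G$ is independent and standard normal. Under the extension of $P_\circ$, the pair $(T,Y)$ has law $\lambda_d$.

Let $P_1$ be that extension multiplied by $e^{\phi(T,Y)}$. Under $P_1$, the pair $(T,Y)$ has law $e^\phi\lambda_d$, and
$$\mathbf X\mid T,Y\sim N(\boldsymbol\Lambda T,\boldsymbol\Delta),\qquad \boldsymbol\Lambda=\rho\boldsymbol\Sigma\boldsymbol\beta,\qquad \boldsymbol\Delta=\boldsymbol\Sigma-\boldsymbol\Lambda\boldsymbol\Lambda^T.$$
Here $\boldsymbol\Delta\ge\eta^2\boldsymbol\Sigma$ and $\boldsymbol\Lambda^T\boldsymbol\Delta^{-1}\boldsymbol\Lambda\le\eta^{-2}\mathbf I_d$.

Write $\mathbb P$ and $\mathbb P_1$ for the laws of $n$ observations from the extension of $P$ and from $P_1$. The Lipschitz property and (S.2) give
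$$\mathrm{KL}(\mathbb P\|\mathbb P_1)=n\varepsilon+nE\{\phi(\boldsymbol\beta^T\mathbf X,Y)-\phi(T,Y)\}\le n\varepsilon+Cb^2\sqrt d\,n\eta.\tag{S.4}$$

Write $\mathbb X=\mathbf L\mathbf D\mathbf V^T$, where $\mathbf D$ is $n\times q$ with diagonal $\mathbf s$, and $\mathbf V$ is $p\times q$ and semi-orthogonal. Choose the signs of the singular pairs and the last $n-q$ columns of $\mathbf L$ uniformly at random. This randomization does not change (S.4).

By orthogonal invariance, Lebesgue measure for $\mathbb X$ becomes a product of a measure for $\mathbf s$ and uniform measures for $\mathbf L$ and $\mathbf V$. Multiply it by Lebesgue measure for $\mathbf T$ and by $\nu^n$. With respect to this base measure, $\mathbb P_1$ has density proportional to $Fw$, where
$$F=\exp\Big\{-\tfrac12\|\mathbf T\|_F^2+\sum_i\phi(\mathbf T_i,Y_i)\Big\},\qquad w=\exp\Big\{-\tfrac12\|(\mathbf D\mathbf V^T-\mathbf W\boldsymbol\Lambda^T)\boldsymbol\Delta^{-1/2}\|_F^2\Big\}.$$

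*Step 3: two actions of the block group.* For $\mathbf R\in\mathcal H$, let $\mathbf R_q$ be its leading $q\times q$ submatrix. Consider the maps
$$\text{(a)}\quad(\mathbf L,\mathbf V,\mathbf T)\mapsto(\mathbf L\mathbf R,\ \mathbf V\mathbf R_q,\ \mathbf T),$$
$$\text{(b)}\quad(\mathbf L,\mathbf V,\mathbf T)\mapsto(\mathbf L,\ \mathbf V\mathbf R_q,\ \mathbf L\mathbf R^T\mathbf L^T\mathbf T).$$
Both maps fix $\mathbf s$ and $\mathbf Y$, and so leave $\mathcal H$ unchanged. Both preserve the base measure. Both send $(\mathbf V,\mathbf W)$ to $(\mathbf V\mathbf R_q,\mathbf R^T\mathbf W)$, so averaging $w$ over either action gives the same function $\bar w$.

Action (a) fixes $F$. Replacing $w$ by $\bar w$ in the density of $\mathbb P_1$ therefore gives a probability law $\bar{\mathbb P}$, with the same normalizing constant.

Let $\mathcal O$ be generated by $\mathbf s$ and the orbit of $(\mathbf L,\mathbf V,\mathbf T)$ under action (b). It determines $\mathbf K$ and $f_{\phi,z,\mathbf W}$. On each such orbit, $\bar w$ and $\|\mathbf T\|_F$ are constant. Hence the conditional density of $\mathbf Y$ given $\mathcal O$ under $\bar{\mathbb P}$ is exactly (3.2). By the chain rule for relative entropy, the left side of (3.3) is at most
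$$\mathrm{KL}(\mathbb P\|\bar{\mathbb P})=\mathrm{KL}(\mathbb P\|\mathbb P_1)+E\log(w/\bar w).\tag{S.5}$$

*Step 4: the cost of averaging.* Let $\mathcal H_0\supseteq\mathcal H$ be the block diagonal group obtained by merging all blocks within each band. Let $\mathcal C$ be generated by $(\mathbf s,\mathbf T,\mathbf Y)$ and the orbit of $(\mathbf L,\mathbf V)$ under action (a) of $\mathcal H_0$. Let $\mathbf D_0$ be the $q\times q$ diagonal matrix with entries $e^{\lfloor\log s_i\rfloor}$, and put
$$h=\big(\|\mathbf D_0\mathbf V^T\boldsymbol\Delta^{-1/2}\|+\|\mathbf T\boldsymbol\Lambda^T\boldsymbol\Delta^{-1/2}\|\big)^2.$$
The matrix $\mathbf D_0$ is scalar on each band, so $h$ is $\mathcal C$-measurable. Its diagonal entries are at most the $s_i$, so $h\le2\eta^{-2}(\|\mathbf Z\|^2+\|\mathbf T\|^2)$. By (S.2),
$$Eh\le Cb(n+p)/\eta^2.\tag{S.6}$$

Under $\mathbb P_1$, given $\mathcal C$, the position on the orbit has density proportional to $w$. This density factors over the bands, and does not depend on the rotations of the blocks outside the bands.

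Fix a representative of the orbit, and consider a band $B$ with lower endpoint $\sigma$. Let $\mathbf V_B$ and $\mathbf W_B$ be the corresponding columns of $\mathbf V$ and rows of $\mathbf W$. Up to a constant, the factor for $B$ has the form in Lemma 1, with singular values $s_i/\sigma$ and
$$\mathbf A=\sigma^2\mathbf V_B^T\boldsymbol\Delta^{-1}\mathbf V_B,\qquad \mathbf B=\sigma\mathbf W_B\boldsymbol\Lambda^T\boldsymbol\Delta^{-1}\mathbf V_B.$$
Both matrices have norm at most $h$. We may take $\delta=2/z$ and $m=\lceil n/(Mz)\rceil$.

If there are no bands, or if $m=1$, then $w=\bar w$. Otherwise $m\le2n/(Mz)$, and summing Lemma 1 over the bands gives
$$\log E_{\mathbb P_1}(w/\bar w\mid\mathcal C)\le Ch\Big(\frac{Mm}z+\frac n{z^2}\Big)\le\frac{Chn}{z^2}.$$

Apply (S.1) conditionally on $\mathcal C$, with $g=\log(w/\bar w)$. The expected conditional relative entropy is at most the joint relative entropy. Using (S.6) and the definition of $z$, we obtain
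$$E\log(w/\bar w)\le\mathrm{KL}(\mathbb P\|\mathbb P_1)+\frac{Cn\,Eh}{z^2}\le\mathrm{KL}(\mathbb P\|\mathbb P_1)+\frac{Cbn\tau}{\eta^4}.$$
Since $\tau=\eta^5$, combining this with (S.4) and (S.5) proves (3.3). ∎

### S3. Proofs of Theorem 1 and Corollary 1

*Part (i).* Take $z$, $\mathbf W$ and $\mathcal O$ from Proposition 1, with $\phi=\phi_j$. Rotate each block of $\mathbf W$ so that only its first $\min(d,m_k)$ rows can be nonzero. This leaves (3.2) unchanged. Then round the entries toward zero to $n^{-1}\mathbb Z$, and call the result $\mathbf W'$.

The rounding error has Frobenius norm at most $\sqrt{d/n}$, so the exponent in (3.2) changes by at most $b\sqrt d$. Allowing for the normalizing constant,
$$f_{\phi_j,z,\mathbf W}\le e^{2b\sqrt d}f_{\phi_j,z,\mathbf W'}.$$

The matrix $\mathbf W'$ has at most $Jd^2$ free entries, and their absolute values sum to at most $\sqrt{nd}\,\|\mathbf T\|_F$. The normalizing constant for each entry in Algorithm 1 is at most $3n^2$. Keeping only the term $(j,z,\mathbf W')$ of the mixture gives
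$$\log\frac{f_{\phi_j,z,\mathbf W}(\mathbf Y\mid\mathbf K)}{Q(\mathbf Y\mid\mathbf K)}\le2\log(j+1)+CJd^2\log n+2b\sqrt d+\sqrt{d/n}\,\|\mathbf T\|_F.$$
By (S.2) and (S.3), the last two terms have total expectation at most $Cbd\le Cbn\eta$. Proposition 1 now gives
$$E\,\mathrm{KL}\{P(\mathbf Y\in\cdot\mid\mathcal O)\,\|\,Q(\cdot\mid\mathbf K)\}\le Cnr.$$
Since $\mathbf K$ is $\mathcal O$-measurable, convexity of relative entropy lets us replace $\mathcal O$ by $\mathbf K$.

*Part (ii).* If $\varepsilon>1$ or $\tau>1$, the claim holds because the loss is bounded. Otherwise, let $e_t$ be the expected relative entropy between the true and the $Q$-conditional laws of $Y_{t+1}$ given $(\mathbf K,Y_1,\dots,Y_t)$. By the chain rule and part (i), $\sum_{t<n}e_t\le Cnr$. Hence some $t\in\{n_0,\dots,n-1\}$ satisfies $e_t\le Cnr/(n-n_0)$.

The observations are exchangeable and $Q$ is equivariant under their permutations. Thus $e_t$ is unchanged when $Y_{t+1}$ is replaced by $Y_n$.

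An invariant rule trained on the first $t$ observations and applied to $\mathbf X_n$ is a randomized function of $(\mathbf K,Y_1,\dots,Y_t)$. The Bayes risk given these variables is therefore at most $R_t^*(P)\le R_{n_0}^*(P)$. Acting under $Q$ increases the conditional risk by at most twice the total variation distance between the two conditional laws. Pinsker's inequality gives
$$R(\delta_t,P)\le R_{n_0}^*(P)+\sqrt{2e_t}.$$

Finally, apply Hoeffding's inequality conditionally on the training sample. Selecting among $n$ rules in Step 4 adds at most $Cn^{-1/4}\sqrt{\log n}$ to the risk. Since $\tau\ge1/n$, this is at most $C\tau^{1/10}\le C\sqrt r$. ∎

*Proof of Corollary 1.* The Donsker–Varadhan formula states that
$$\mathrm{KL}(\mu\|\lambda_d)=\sup_g\Big\{\int g\,d\mu-\log\int e^g\,d\lambda_d\Big\},$$
where the supremum is over bounded continuous $g$. By bounded convergence, compactly supported $g$ suffice. By uniform density, the dictionary links of dimension $d$ suffice. For these links,
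$$\mathrm{KL}(\mu\|e^{\phi_j}\lambda_d)=\mathrm{KL}(\mu\|\lambda_d)-\int\phi_j\,d\mu,$$
so the left side has infimum zero.

For fixed $j$, condition (3.4) gives $r\le\mathrm{KL}(\mu\|e^{\phi_j}\lambda_d)+o(1)$, uniformly on $\mathcal F_n$. Apply Theorem 1(ii), let $n\to\infty$, and then take the infimum over $j$. ∎

### S4. Proof of Theorem 2

Take $\nu$ uniform on $\{\pm1\}$ and $\phi(t,y)=\log\{2\psi(\gamma yt)\}$. This is a link of size $\max(1,\gamma)$, and $\varepsilon=0$. Let $z$, $\mathbf T$, $\mathbf W$ and $\mathcal O$ be as in Proposition 1, and let $\gamma'$ be the grid point nearest to $\gamma$. Then the right side of (3.3) and $E(J)\log n$ are both $o(n)$. All limits below are uniform over the stated models.

*Step 1: the moment estimates.* Put $\mathbf T_0=\mathbb X\boldsymbol\beta$, and write $\mathbf y^0=\widehat c\,\mathbf T_0+\boldsymbol\xi$ with $\boldsymbol\xi\perp\mathbf T_0$. By the law of large numbers, $\widehat c-c\to0$ and $|\boldsymbol\xi|^2/n-(1/2-c^2)\to0$ in probability. Also, $c$ is bounded away from zero and $c^2<1/2$.

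Given $(\mathbf T_0,\mathbf Y)$, the law of $\mathbb X$ is invariant under left multiplication by orthogonal matrices that fix $\mathbf T_0$. In studying the block norms, we may therefore hold $\mathbf K$ fixed and take $\boldsymbol\xi$ uniform on its sphere in $\mathbf T_0^\perp$.

Since $|\boldsymbol\xi|^2\le n$, the second and fourth moments of the uniform distribution on a sphere give
$$E_{\boldsymbol\xi}\big|\,|\mathbf P_k\boldsymbol\xi|^2-m_k|\boldsymbol\xi|^2/n\,\big|\le C\sqrt{m_k},\qquad E_{\boldsymbol\xi}|\boldsymbol\xi^T\mathbf P_k\mathbf T_0|\le C|\mathbf P_k\mathbf T_0|.$$
Using $|\widehat c\,\mathbf T_0|\le\sqrt n$ and the Cauchy–Schwarz inequality, we obtain
$$E\sum_k\big|\,|\mathbf P_k\mathbf y^0|^2-\widehat c^{\,2}|\mathbf P_k\mathbf T_0|^2-m_k|\boldsymbol\xi|^2/n\,\big|\le C\sqrt{nEJ}=o(n).$$

Rounding contributes at most $J$ to the total error. Truncation to $[0,2n]$ does not increase the error when $|\mathbf T_0|^2\le2n$. Hence $\sum_k\big|\widehat g_k-|\mathbf P_k\mathbf T_0|^2\big|=o_p(n)$. This also holds in mean, because $\sum_k\widehat g_k\le n/c^2+n$ and $|\mathbf T_0|^2/n$ is uniformly integrable. Since $E|\mathbf T-\mathbf T_0|^2=o(n)$, it follows that
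$$E\sum_k\big(\gamma'\widehat g_k^{1/2}-\gamma|\mathbf P_k\mathbf T|\big)^2=o(n).\tag{S.7}$$

*Step 2: the working model.* Let $\widehat f$ be the density of the labels under the working model. Let $\boldsymbol\theta_k$ be independent uniform unit vectors in the ranges of the $\mathbf P_k$. The density $f_{\phi,z,\mathbf W}$ averages the logistic likelihood over the linear predictor
$$\gamma\sum_k|\mathbf P_k\mathbf T|\,\boldsymbol\theta_k.$$
The density $\widehat f$ averages it over $\gamma'\sum_k\widehat g_k^{1/2}\zeta_k\boldsymbol\theta_k$, where the $\zeta_k>0$ are independent and $m_k\zeta_k^2\sim\chi^2_{m_k}$.

On $[1,1+1/n]$, the density of each $\zeta_k$ is bounded below by a positive absolute constant. The event that every $\zeta_k$ lies in this interval thus has probability at least $(Cn)^{-J}$. The log-likelihood is $\sqrt n$-Lipschitz in the linear predictor. Restricting to this event and using (S.7) gives
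$$E\log\{f_{\phi,z,\mathbf W}(\mathbf Y\mid\mathbf K)/\widehat f(\mathbf Y)\}\le o(n).$$
Writing $P(\cdot\mid\mathcal O)$ for conditional densities, (3.3) now yields
$$E\log\{P(\mathbf Y\mid\mathcal O)/\widehat f(\mathbf Y)\}\le o(n).\tag{S.8}$$

The vector $(\widehat g_k)$ depends on the first $n_1$ labels, but given $\mathbf K$ it takes at most $(2n+1)^J$ values. Hence $\widehat f(Y_1,\dots,Y_{n_1})$ is at most $(2n+1)^J$ times the uniform mixture over those values. That mixture is a probability density determined by $\mathbf K$. Therefore
$$E\log\frac{P(Y_1,\dots,Y_{n_1}\mid\mathcal O)}{\widehat f(Y_1,\dots,Y_{n_1})}\ge-E(J)\log(2n+1)=-o(n).$$

Subtract this inequality from (S.8). The expected relative entropies of the successive predictions for $t\ge n_1$ then sum to $o(n)$. By convexity, the same holds with $\mathbf K$ in place of $\mathcal O$.

The construction is equivariant under permutations of the indices above $n_1$. The argument for Theorem 1(ii) therefore gives some $t\ge\max\{n_1,\lfloor(1-\alpha)n\rfloor\}$ whose risk is at most $R^*_{\lfloor(1-\alpha)n\rfloor}(P)+o(1)$. Validation over at most $n^4$ candidates adds $o(1)$.

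*Step 3: computation.* Write $\mathbf T'$ as a linear image of a standard normal vector. In these coordinates, the negative log-posterior has Hessian between $\mathbf I$ and $(1+n^3)\mathbf I$. A density with these Hessian bounds can be sampled to total variation error $1/n$ in polynomial time (Dalalyan (2017)). Averaging $\psi(\gamma'T_n')$ over $n$ independent draws estimates the predictive probability with mean absolute error $O(n^{-1/2})$. This adds $o(1)$ to the risk bound. The number of candidates and validation points is polynomial, which completes the proof. ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* **116**, 5451-5460.

Chapelle, O., Weston, J. and Schölkopf, B. (2002). Cluster kernels for semi-supervised learning. *Advances in Neural Information Processing Systems* **15**.

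Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient dimension reduction. *Journal of the American Statistical Association* **104**, 197-208.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B* **75**, 851-877.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927-960.

Cook, R. D. and Zhang, X. (2018). Fast envelope algorithms. *Statistica Sinica* **28**, 1179-1197.

Dalalyan, A. S. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society, Series B* **79**, 651-676.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22**, 1-37.

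Goldenshluger, A. and Tsybakov, A. (2001). Adaptive prediction and estimation in linear regression with infinitely many parameters. *The Annals of Statistics* **29**, 1601-1619.

Jacobson, T. and Kwon, O.-R. (2025). Envelope-guided regularization for improved prediction in high-dimensional multivariate regression. arXiv:2501.11791.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proceedings of the 21st International Conference on Machine Learning*.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good-Turing good. *Advances in Neural Information Processing Systems* **28**.

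Szarek, S. J. (1991). Condition numbers of random matrices. *Journal of Complexity* **7**, 131-149.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics* **27**, 1564-1599.

Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electronic Journal of Statistics* **17**, 2447-2484.
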